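# Why the Variance Is Bell-Shaped: Bias and Variance of Neural Networks That Learn Their Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurements on trained neural networks show that bias falls with width, that variance is bell-shaped in width, and that depth lowers bias while raising variance. Existing proofs of the width laws keep the hidden weights frozen. We derive all three laws for nonlinear networks in which every layer is trained by gradient descent. The task is to learn a sum of orthogonal neurons from polynomially many noisy Gaussian samples. The model includes two-layer ReLU and tanh networks with a low-degree shortcut, and deeper networks with diagonal layers. We obtain the exact high-dimensional bias and variance at every width, depth and rescaled training time. The bias is always monotone. For wide networks, the variance curve traces the distribution of the target's energy over feature strengths. It is unimodal for every log-concave law of strengths, while other targets produce any prescribed shape. Depth multiplies this curve by an explicit linear factor and, to leading order, removes the same amount from the bias.

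## 1. Introduction

The textbook account of generalization says that a larger model has less bias and more variance (Geman et al., 1992). Neural networks behave differently. Neal et al. (2018) saw the variance fall at large width. Yang et al. (2020) then found a pattern shared by many architectures and datasets: the bias is *monotone* in width and the variance is *unimodal*. They also found that the bias is usually the larger term, and that deeper networks have less bias and more variance.

Yang et al. proved the width laws for a linear network with a frozen random first layer. They left open why the variance is unimodal, conjecturing that regularization causes its descent. They also asked for a theory of deeper nonlinear networks that would explain the effect of depth.

Later work treats frozen hidden weights in detail. Adlam & Pennington (2020) and d'Ascoli et al. (2020) split the variance of random feature regression by source. Lin & Dobriban (2021) prove monotonicity and unimodality for a random orthogonal first layer, and Xue et al. (2024) show that label noise can add a final ascent. The networks in the experiments, however, *choose* their features. For such networks there are expansions around infinite width (Bordelon & Pehlevan, 2023), bias and variance formulas after one feature-learning step in linear networks (Bhandarkar & Hanin, 2026), and width-dependent risk formulas for quadratic networks (Girardin et al., 2026). To our knowledge, the observed width and depth laws have not been derived for a fully trained nonlinear network.

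We derive them for a target made of $r$ orthogonal features with strengths $a_1\ge\dots\ge a_r$. Gradient descent makes the $p$ neurons race for these features. Each feature is learned completely or not at all, and the initialization decides which. If feature $j$ is learned with probability $\psi_j$, then (Theorem 1)

$$\textbf{Bias}^2=\sum_j a_j^2(1-\psi_j)^2,\qquad \textbf{Variance}=\sum_j a_j^2\psi_j(1-\psi_j).$$

An extra neuron never lowers any $\psi_j$, so the bias is monotone. The variance comes from the contested features, which some runs learn and others miss. Our main result (Theorem 2) solves the race for wide networks:

$$\textbf{Variance}\sim\frac{kL-2}{2\log_2p}\times\big(\text{target energy per unit of }\log a,\text{ at }a=a_p\big).$$

Here $L$ is the number of layers before the activation, and $k$ is an integer determined by the activation and the shortcut. As the width grows, the contest moves from a few strong features, through the bulk of the signal, to weak features. This sweep produces the bell shape.

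**Further implications.** The formula gives a necessary and sufficient condition for the limiting variance curve to be unimodal (§4.1). The condition concerns only the target, and the descent needs no explicit regularizer. The formula also shows that bias dominates variance by a logarithmic factor, and that depth converts bias into variance (§4.2).

**Analysis of the training dynamics.** The race has clear precedents. Ge et al. (2021) analyzed deflation in tensor decomposition, and Şimşek et al. (2025) studied non-interacting neurons that each select one feature. Ben Arous et al. (2024) used a greedy selection rule for multi-spiked tensors. Allen-Zhu & Li (2023) explained ensembling by the idea that different seeds learn different features.

The closest work is Ren et al. (2025). They prove that SGD on a two-layer network with an even activation recovers its first $P_*$ features in greedy order, provided $p\gtrsim P_*\log P_*$. Their sample complexity is sharper than ours, and they allow $r$ to grow polynomially with the dimension. Their theorem stops while most neurons are unused, whereas the variance curve is decided when the neurons run out. We follow the dynamics to the last neuron, for both parities and every $L$, and then determine the law of the outcome.

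## 2. Preliminaries

### 2.1 Bias-Variance Decomposition

We use the random-design decomposition of Yang et al. (2020). Let $f_0$ be the target and $\hat f$ the trained predictor. With $\mathbb E$ taken over the training set and the initialization,

$$\textbf{Bias}^2=\|\mathbb E\hat f-f_0\|_{L^2}^2,\qquad \textbf{Variance}=\mathbb E\|\hat f-\mathbb E\hat f\|_{L^2}^2 .$$

Their sum is the excess risk, written $\textbf{Risk}$.

### 2.2 Clocks and Greedy Matching

Fix integers $k\ge3$ and $L\ge1$. For $z\in\mathbb R^L$ let $P(z)=z_1\cdots z_L$. Let $\zeta(\theta;g)$ solve

$$\zeta'=P(\zeta)^{k-1}\nabla P(\zeta),\qquad \zeta(0)=g, \tag{1}$$

and let the *clock* $T(g)$ be its blow-up time.

Along (1), the sign of $P$ and the differences $\zeta_l^2-\zeta_{l'}^2$ are constant. Also $P^k$ is nondecreasing and $(|\zeta|^2)'=2LP^k$. Hence $T(g)<\infty$ exactly when $P(g)^k>0$. By homogeneity,

$$T(\lambda g)=\lambda^{2-kL}\,T(g)\qquad(\lambda>0). \tag{2}$$

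Take independent $g_{ij}\sim\mathcal N(0,I_L)$ for neurons $i\le p$ and features $j\le r$, and set $\tau_{ij}=T(g_{ij})/a_j$. By (2), the finite $\tau_{ij}$ are almost surely distinct.

Given $\tau\in(0,\infty]$, go through the pairs with $\tau_{ij}<\tau$ in increasing order. Accept a pair if its neuron and its feature are both still unmatched. Let $S$ be the set of matched features, and put

$$\psi_j(p,\tau)=\mathbb P(j\in S).$$

## 3. Bias and Variance of a Fully Trained Network

### 3.1 Model Assumptions

The training set has $n$ independent samples with $x\sim\mathcal N(0,I_d)$ and $y=f_0(x)+\xi$. The noise $\xi$ is independent and centered Gaussian, with a fixed variance. The target is

$$f_0(x)=\sum_{j=1}^r a_j\sigma(x_j),\qquad a_1\ge\dots\ge a_r>0 .$$

The network of width $p$ with $L+1$ layers is

$$f(x)=b(x)+\sum_{i=1}^p c_i\|w_i\|\,\sigma\!\Big(\frac{w_i\cdot x}{\|w_i\|}\Big),\qquad w_i=w_i^{(1)}\odot\dots\odot w_i^{(L)} .$$

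Here $\odot$ is the entrywise product. The *shortcut* $b$ is a trained polynomial of degree at most a fixed $s$.

For ReLU, each summand is the usual $c_i\sigma(w_i\cdot x)$. For $L=1$ the model is rotation invariant, so the features may be any orthonormal directions. For $L>1$, each neuron is preceded by its own $L-1$ diagonal linear layers. These are a standard model of convolutions in the Fourier basis (Gunasekar et al., 2018).

Expand $\sigma=\sum_q\sigma_q\mathrm{He}_q$ in orthonormal Hermite polynomials. Let $\tilde\sigma=\sum_{q>s}\sigma_q\mathrm{He}_q$ be the part that the shortcut cannot represent, and let $k$ be its lowest degree.

**Assumption 1.** *The activation is a polynomial plus a Lipschitz function whose derivative has bounded variation. The function $\tilde\sigma$ is even or odd, and $k\ge3$. We scale $\sigma$ so that $\|\tilde\sigma\|_{L^2}=1$.*

This covers tanh with a linear shortcut ($k=3$) and ReLU with a quadratic shortcut ($k=4$). It also covers GELU, SiLU and softplus with $s=2$. For $\sigma=\mathrm{He}_k$ no shortcut is needed.

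Put $\varepsilon=d^{-k}$ and $\delta=\varepsilon/\sqrt d$. We initialize $c_i=\varepsilon$ and $(w^{(l)}_{im})_{l\le L}=\delta g_{im}$, with independent $g_{im}\sim\mathcal N(0,I_L)$ for $m\le d$. All the $c_i$ and $w_i^{(l)}$ are trained together by gradient descent with step $\eta$ on

$$\hat{\mathcal L}=\min_b\frac1{2n}\sum_{(x,y)}(y-f(x))^2 .$$

Right derivatives are used at kinks. Training lasts $\lfloor\tau t_d/\eta\rfloor$ steps, where

$$t_d=\frac{\Gamma}{\varepsilon\delta^{L-2}},\qquad \Gamma=\frac{d^{(k-1)/2}}{k\sigma_k^2}.$$

The predictor $\hat f$ is the final network, projected onto an $L^2$ ball of fixed radius larger than $\|f_0\|_{L^2}$. The projection only controls rare events: it is inactive with probability tending to one.

**Assumption 2.** *The dimension $d$ tends to infinity with $p,r,L,(a_j)$ and $\tau<\infty$ fixed. Moreover $n\ge d^{C_0}$ and $\eta\le d^{-C_0}$, for a large constant $C_0=C_0(\sigma,s,L)$.*

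As in the theorem of Yang et al., this is a regime with $n/d\to\infty$.

### 3.2 Bias-Variance Analysis

**Theorem 1.** *Under Assumptions 1 and 2, let $S$ be the set of §2.2 computed from the initial weights. Then*

$$\Big\|\hat f-f_0+\sum_{j\notin S}a_j\tilde\sigma(x_j)\Big\|_{L^2}\to0\quad\text{in probability},$$

*and*

$$\textbf{Bias}^2\to\sum_{j=1}^r a_j^2(1-\psi_j)^2,\qquad \textbf{Variance}\to\sum_{j=1}^r a_j^2\psi_j(1-\psi_j). \tag{3}$$

Appendix A proves this theorem and the two corollaries below. From now on, bias, variance and risk refer to the limits (3). The value $\tau=\infty$ denotes the subsequent limit $\tau\to\infty$.

**Corollary 1 (Monotonicity of Bias).** *For all strengths and every depth, each $\psi_j$ is nondecreasing in $p$ and in $\tau$, and tends to $1$ as $p\to\infty$. Hence bias and risk are nonincreasing in width and in training time. Each feature's contribution to the variance is unimodal in both.*

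**Corollary 2 (Unimodality of Variance, equal strengths).** *If all $a_j=r^{-1/2}$, the variance is unimodal in $p$ for every $r$, $L$ and $\tau$. If also $\tilde\sigma$ is even and $\tau=\infty$, then with $\gamma=\min(p/r,1)$,*

$$\textbf{Bias}^2=(1-\gamma)^2,\qquad \textbf{Variance}=\gamma(1-\gamma).$$

Yang et al. found these same curves for their linear model at vanishing ridge. Their peak lies at half the input dimension. With feature learning it lies at half the number of features in the target.

## 4. What Shapes the Variance Curve?

We now consider many features of unequal strength.

**Assumption 3.** *The strengths are $a_j=\alpha(j/(r+1))$. The profile $\alpha:(0,1)\to(0,\infty)$ is $C^1$, with $\alpha'<0$ and $\alpha(t)\le Ct^{-C}$ for some $C$. We take $\tau=\infty$ and let $p,r\to\infty$ with $p/r\to\gamma\in(0,1)$.*

Define

$$\mathcal E(\gamma)=\frac{\alpha(\gamma)^3}{|\alpha'(\gamma)|},\qquad \Theta=\frac{kL-2}{2\log p}.$$

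Near rank $\gamma r$ there are $r\alpha/|\alpha'|$ features per unit of $\log a$, each with energy $\alpha^2$. Thus $r\mathcal E$ is the target's energy per unit of log-strength.

**Theorem 2.** *Under Assumption 3,*

$$\begin{aligned}
\textbf{Variance}&=(\log2+o(1))\,\Theta\,r\mathcal E(\gamma),\\
\textbf{Bias}^2&=\sum_{j>p}a_j^2-(\log2+o(1))\,\Theta\,r\mathcal E(\gamma),\\
\textbf{Risk}&=\sum_{j>p}a_j^2+\Big(\frac{\pi^2}6+o(1)\Big)\Theta^2\,r\mathcal E(\gamma).
\end{aligned}$$

Appendix B contains the proof. The quantity $\Theta$ acts as a temperature: the contested features are those with $\log(a_j/a_p)=O(\Theta)$. The bias has order $r$ and the variance has order $r/\log p$. This is the bias-dominated case with decreasing risk, which Yang et al. observed most often.

### 4.1 Effect of the Target

Suppose the strengths are the upper quantiles of a density $\varphi$, continuous and positive on an interval, so that $\gamma=\int_{\alpha(\gamma)}^\infty\varphi$. Then $\alpha'=-1/\varphi(\alpha)$, and $\mathcal E=\alpha^3\varphi(\alpha)$.

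**Corollary 3 (Shape of the Variance Curve).** *Consider the limiting curve $\gamma\mapsto\lim\textbf{Variance}/(r\Theta\log2)$.*

1. *It is unimodal if and only if $a^3\varphi(a)$ is unimodal.*
2. *It is unimodal for every log-concave $\varphi$ and for log-normal $\varphi$. The same holds for $\varphi(a)\propto(1+a)^{-\beta}$ with $\beta>3$.*
3. *Every continuous positive function $v$ on $[0,1]$ is the limiting curve of some target.*

*Proof.* The curve is $\mathcal E$, and $\alpha$ is monotone. This gives the first claim. If $\varphi$ is log-concave, so is $a^3\varphi(a)$. In the other two examples, $\log(a^3\varphi(a))$ is concave in $\log a$. For the last claim, take $\alpha(\gamma)=(1+2\int_0^\gamma1/v)^{-1/2}$, which satisfies $\alpha'=-\alpha^3/v$. ∎

For example, half-normal strengths give a single peak, where $\alpha(\gamma)=\sqrt3$. This is at $p\approx0.083\,r$. By the third claim, the same architecture and algorithm can produce any number of peaks. Unimodality therefore cannot follow from the architecture and the training rule alone.

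### 4.2 Effect of Depth

The target does not depend on $L$, so Theorem 2 compares depths directly.

**Corollary 4 (Depth Lowers Bias and Raises Variance).** *Fix $L<L'$, a profile $\alpha$ and $\gamma\in(0,1)$. For all large $r$, the deeper network has strictly smaller bias and strictly larger variance. Moreover,*

$$\frac{\textbf{Variance}_{L'}}{\textbf{Variance}_L}\to\frac{kL'-2}{kL-2},\qquad 
\frac{\textbf{Bias}^2_L-\textbf{Bias}^2_{L'}}{\textbf{Variance}_{L'}-\textbf{Variance}_L}\to1 .$$

The cause is visible in (2). A feature's strength enters its learning time with exponent $1$, while the initial weights enter with exponent $kL-2$. In a deeper network, a lucky initialization overturns a larger difference in strength. Runs then disagree more, and their average covers more features. This happens on both sides of the variance peak.

## 5. Conclusion and Discussion

In a fully trained nonlinear network, competition for features accounts for monotone bias, bell-shaped variance, the dominance of bias, and the opposite effects of depth on the two terms. It also determines when the bell shape fails.

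The model has limits. Inputs are Gaussian, features are orthogonal, and the initialization is small. Standard activations need the shortcut, and the additional layers are linear and diagonal. The limits are taken in the order $d$, then $\tau$, then $r$.

Two experimental effects are absent. The sample is large, so the limiting variance comes from the initialization and there is no double descent. Depth adds no expressive power here, so it raises the risk at order $\Theta^2$, whereas Yang et al. typically saw the risk fall. A natural next step is to analyze the race at sample sizes where sampling noise also affects the clocks.

## Appendix A. Proof of the Results in §3

Let $K(t)=\sum_{q\ge k}\sigma_q^2t^q$ and $J(t)=tK'(t)-K(t)$. For unit vectors $u,v$,

$$\mathbb E\,\tilde\sigma(u\cdot x)\tilde\sigma(v\cdot x)=K(u\cdot v),\qquad \mathbb E\,\tilde\sigma'(u\cdot x)\tilde\sigma'(v\cdot x)=K'(u\cdot v).$$

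The function $K$ is $C^1$ on $[-1,1]$, with $K(1)=1$, and

$$K'(t)=k\sigma_k^2t^{k-1}+O(|t|^k),\qquad J(t)=O(|t|^k).$$

By parity, $J(t)\ge0$ whenever $t^k\ge0$.

Write $\rho_i=\|w_i\|$, $u_i=w_i/\rho_i$ and $\mu_i=c_i\rho_i$. Let $\omega$ collect all the $c_i$ and $w_i^{(l)}$. Put

$$\tilde f_\omega=\sum_i\mu_i\tilde\sigma(u_i\cdot x),\qquad \tilde f_0=\sum_ja_j\tilde\sigma(x_j),\qquad \mathcal L=\tfrac12\|\tilde f_\omega-\tilde f_0\|_{L^2}^2 .$$

Differentiation gives $-\partial_{c_i}\mathcal L=w_i\cdot F_i$ and $-\nabla_{w_i}\mathcal L=c_iF_i$, where

$$F_i=\sum_ja_jG(u_i,e_j)-\sum_{i'}\mu_{i'}G(u_i,u_{i'}),\qquad G(u,v)=K'(u\cdot v)\,v-J(u\cdot v)\,u. \tag{4}$$

Note that $G(u,u)=u$.

Let $\mathcal U$ be the region where all parameters have absolute value at most $d$ and all $\rho_i\ge\delta^L$. Interpolate the iterates linearly, giving each step duration $\eta$.

**Proposition 1 (Gap between Descent and Flow).** *Fix $C_1$. If $C_0$ is large enough, the following holds with probability tending to one over the training set. As long as the path stays in $\mathcal U$,*

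$$\|\dot\omega+\nabla\mathcal L(\omega)\|\le d^{-C_1},\qquad \|f-f_0-(\tilde f_\omega-\tilde f_0)\|_{L^2}\le d^{-C_1},$$

*where $f$ is the network with its fitted shortcut.*

*Proof.* In this proof $C$ does not depend on $C_0$. Let $\mathcal F$ consist of the noise $\xi$, the multivariate orthonormal Hermite polynomials of degree at most $s$, and the functions

$$\tilde\sigma(u\cdot x),\qquad \tilde\sigma'(u\cdot x)x_m+\big(\tilde\sigma(u\cdot x)-(u\cdot x)\tilde\sigma'(u\cdot x)\big)u_m ,$$

for $\|u\|=1$ and $m\le d$. Let $\Delta$ be the supremum of $|\langle\phi,\phi'\rangle_n-\langle\phi,\phi'\rangle|$ over $\phi,\phi'\in\mathcal F$. The subscript $n$ denotes the empirical inner product.

Both $\tilde\sigma$ and $\tilde\sigma'$ are finite sums of monotone functions of polynomial growth. A monotone function of $u\cdot x$ generates a VC-subgraph class of index $O(d)$. Bounded numbers of sums and products of such classes have uniform covering numbers at most $(C/t)^{Cd}$ at relative radius $t$. Our classes have envelope $C(1+\|x\|+|\xi|)^C$.

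The expected uniform deviation of a class is at most a constant times $n^{-1/2}$, times its uniform entropy integral, times the $L^2$ norm of its envelope. For these facts see van der Vaart & Wellner (1996, §2.6 and Theorem 2.14.1). Summing over the polynomially many choices of coordinates and basis polynomials gives $\mathbb E\Delta\le d^C/\sqrt n$. So $\Delta\le d^{C+1}/\sqrt n$ with probability tending to one.

Let $\Pi$ be the empirical projection onto polynomials of degree at most $s$, and let $e=\tilde f_0+\xi-\tilde f_\omega$. Replacing $\sigma$ by $\tilde\sigma$ changes each neuron, and each of its parameter derivatives, by such a polynomial. Hence

$$\partial\hat{\mathcal L}=-\langle e,\partial\tilde f_\omega\rangle_n+\langle\Pi e,\Pi\,\partial\tilde f_\omega\rangle_n,\qquad f=f_0+\tilde f_\omega-\tilde f_0+\Pi e .$$

On $\mathcal U$, both $e$ and $\partial\tilde f_\omega$ are combinations of boundedly many members of $\mathcal F$, with coefficients at most $d^C$. Both are orthogonal in the population to all polynomials of degree at most $s$. The empirical Gram matrix of the Hermite basis is within $1/2$ of the identity. So their projections have empirical and population norms at most $d^C\Delta$. This proves the second claim, and shows that $\|\nabla\hat{\mathcal L}-\nabla\mathcal L\|\le d^C\Delta$ on $\mathcal U$.

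It remains to bound the error within one step. Two halfspaces with equal thresholds and unit normals $u,u'$ differ on a set of Gaussian measure $O(\|u-u'\|)$. Writing a function of bounded variation as an integral of step functions gives

$$\|\tilde\sigma'(u\cdot x)-\tilde\sigma'(u'\cdot x)\|_{L^2}=O(\|u-u'\|^{1/2}).$$

By (4), $\nabla\mathcal L$ is therefore bounded and $\frac12$-Hölder on $\mathcal U$, with constants $d^C$. Within one step it changes by at most $d^C\sqrt\eta$. ∎

### A.1 Rescaling and Invariants

Condition on $(g_{ij})_{j\le r}$, with the finite $\tau_{ij}$ distinct and different from $\tau$. It suffices to prove convergence in probability under this conditioning. We work on the event of Proposition 1. We also assume, as holds with probability tending to one, that for every $i$

$$\max_m|g_{im}|\le\log d,\qquad \frac1d\sum_{m>r}(1+|g_{im}|)^{4L}\le C_*,$$

$$\frac1d\sum_{m>r}P(g_{im})^2=1+o(1),\qquad \frac1{Ld}\sum_{m>r}|g_{im}|^2=1+o(1).$$

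Throughout, $C_*$ denotes constants that depend only on $\sigma,s,L$ and the strengths.

Measure time in units of $t_d$, and set

$$z_{im}=\delta^{-1}(w_{im}^{(l)})_{l\le L},\qquad \bar c_i=c_i/\varepsilon,\qquad \bar\rho_i=\rho_i/\rho_0,\qquad \rho_0=\delta^L\sqrt d\le\varepsilon .$$

Then $u_{im}=P(z_{im})/(\sqrt d\,\bar\rho_i)$ and $\mu_i=\varepsilon\rho_0\bar c_i\bar\rho_i$. All these scales are polynomial in $d$. For $C_1$ large, Proposition 1 therefore gives

$$\dot z_{im}=\Gamma\bar c_iF_{im}\nabla P(z_{im})+O(1/d). \tag{5}$$

The exact flow conserves $c_i^2-\|w_i^{(l)}\|^2$ and $(w_{im}^{(l)})^2-(w_{im}^{(l')})^2$. For $C_1$ large we thus also have

$$\bar c_i^{\,2}=\frac1{Ld}\sum_m|z_{im}|^2+o(1),\qquad z_{im,l}^2-z_{im,l'}^2=g_{im,l}^2-g_{im,l'}^2+o(1). \tag{6}$$

Let $j(i)$ be the feature that the greedy matching with horizon $\tau$ assigns to neuron $i$, if there is one. We call $i$ *matched* in that case, from time $0$ onward.

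For a pair $(i,j)$ outside the matching, let $\tau^*_{ij}$ be the minimum of $\tau$ and the times at which $i$ or $j$ is accepted. The greedy rule gives $\tau^*_{ij}<\tau_{ij}$. Choose $h>0$ such that $\tau^*_{ij}+h<\tau_{ij}$ for all these pairs, and $\tau_{ij}+h<\tau$ for all accepted pairs. Choose $M$ such that, for all pairs outside the matching,

$$|\zeta(\theta;g_{ij})|\le M-2\quad\text{for }0\le\theta\le a_j(\tau^*_{ij}+h). \tag{7}$$

We maintain three invariants. The constant $A$ is fixed below, independently of $M$.

- **(I1)** $|z_{im}|\le M$ for $m\le r$ with $m\ne j(i)$, and $|z_{im}|\le|g_{im}|+1$ for $m>r$.
- **(I2)** $1/A\le\bar c_i\le A\bar\rho_i$, and $c_i,\mu_i\le A$.
- **(I3)** $P(z_{ij(i)})^k\ge0$ for matched $i$.

Together with (6), they keep the path in the interior of $\mathcal U$. Propositions 2–4 apply on any initial subinterval of $[0,\tau]$ where the invariants hold.

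Fix a large constant $\Lambda$, chosen after $A$ and $M$. A neuron is *dormant* if it is unmatched, or if $|z_{ij(i)}|$ has not yet reached $\Lambda$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $A$, $M$ and the conditioning, but not on $\Lambda$ or $d$. Terms $o(1)$ vanish as $d\to\infty$ for fixed $\Lambda$, uniformly in time.

### A.2 The Race

**Proposition 2 (Interactions).** *Put $\mathcal I_i=(\sqrt d\,\bar\rho_i)^{1-k}+\varepsilon\rho_0$. Then*

$$F_i=a_{j(i)}G(u_i,e_{j(i)})-\mu_iu_i+F_i^\circ, \tag{8}$$

*where the first term is absent for unmatched $i$. The remainder satisfies $|F^\circ_{im}|\lesssim\mathcal I_i$ for $m\le r$, and $|F^\circ_{im}|\lesssim d^{-2/5}\mathcal I_i$ for $m>r$. Moreover,*

$$\frac{d}{dt}|z_{im}|\le\begin{cases}O(1/\bar\rho_i)+o(1),&m\le r,\ m\ne j(i),\\ d^{-1/3},&m>r.\end{cases} \tag{9}$$

*Proof.* By (I1) and (I2), $\bar\rho_i\gtrsim1$, and the part of $u_i$ outside coordinate $j(i)$ has norm $O(1/\bar\rho_i)$. The entries of this part are $O(1/(\sqrt d\,\bar\rho_i))$ for $m\le r$, and at most $d^{-2/5}$ for $m>r$. Distinct neurons have distinct assigned features, so

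$$|u_i\cdot u_{i'}|\lesssim\frac1{\sqrt d\,\bar\rho_i}+\frac1{\bar\rho_{i'}}\qquad(i'\ne i).$$

Since $k\ge3$, (I2) gives $\mu_{i'}\bar\rho_{i'}^{\,1-k}\lesssim\varepsilon\rho_0\bar\rho_{i'}^{\,3-k}\lesssim\varepsilon\rho_0$. Therefore

$$\sum_{j\le r,\ j\ne j(i)}|u_{ij}|^{k-1}+\sum_{i'\ne i}\mu_{i'}|u_i\cdot u_{i'}|^{k-1}\lesssim\mathcal I_i .$$

By (4), $F_i^\circ$ is a combination of $e_1,\dots,e_r,u_1,\dots,u_p$ with coefficients $O(\mathcal I_i)$. This proves the bounds on $F_i^\circ$.

For $m\ne j(i)$, equation (8) reads

$$F_{im}=-\kappa_iu_{im}+F^\circ_{im},\qquad \kappa_i=a_{j(i)}J(u_{ij(i)})+\mu_i .$$

By (I3), $\kappa_i\ge0$. Since $z\cdot\nabla P(z)=LP(z)$, the term $-\kappa_iu_{im}$ can only decrease $|z_{im}|$. Finally,

$$\Gamma\bar c_i\mathcal I_i\lesssim\bar\rho_i^{\,2-k}+\Gamma c_i\rho_0\lesssim1/\bar\rho_i+1/d .$$

For $m>r$, $|\nabla P(z_{im})|$ is at most a power of $\log d$. Substituting these bounds in (5) gives (9). ∎

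**Proposition 3 (Dormant Neurons).** *While $i$ is dormant, $\bar c_i=1+o(1)$ and $\bar\rho_i=1+o(1)$. For $j\le r$,*

$$\dot z_{ij}=(a_j-\mu^{(j)})\,P(z_{ij})^{k-1}\nabla P(z_{ij})+o(1). \tag{10}$$

*Here $\mu^{(j)}=\mu_{i'}$ if $j=j(i')$ for some $i'\ne i$, and $\mu^{(j)}=0$ otherwise.*

*Proof.* Dormancy gives $\bar\rho_i=O(1)$ and $\mu_i=O(\varepsilon^2)$. It also gives $\kappa_i\lesssim\Lambda^{kL}d^{-k/2}$. So $|\dot z_{im}|\le d^{-1/3}$ for $m>r$, and the first claim follows from (6) and the initial conditions.

The target terms in $\Gamma F_{ij}$ now equal $a_jP(z_{ij})^{k-1}+o(1)$. Any neuron with $\bar\rho_{i'}\le d$, including $i$ itself, contributes $O(\Gamma\varepsilon^2d^2)=o(1)$.

A neuron with $\bar\rho_{i'}>d$ is matched, and $u_{i'}=\pm e_{j(i')}+O(1/d)$. By (I3), $(\pm1)^k=1$. Since $u_i\cdot u_{i'}=\pm u_{ij(i')}+O(1/d)$, its contribution to $\Gamma F_{ij}$ is

$$-\mu_{i'}P(z_{ij})^{k-1}\mathbf 1\{j=j(i')\}+o(1).$$

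Substitution in (5) proves (10). ∎

**Proposition 4 (Escape).** *Let $j=j(i)$. For large $\Lambda$, and then large $d$:*

1. *Dormancy of $i$ cannot last until $\tau_{ij}$, and (I3) holds strictly at all times.*
2. *Always $\mu_i\le a_j+o(1)$. From a time $O(\Lambda^{2-kL})$ after the end of dormancy onward, $\mu_i=a_j+o(1)$ and $\bar\rho_i>d$.*
3. *Invariant (I2) holds for $i$ with a constant $C_*$ in place of $A$.*

*Proof.* For this pair, $\mu^{(j)}=0$ in (10). By Grönwall's inequality, $z_{ij}(t)=\zeta(a_jt;g_{ij})+o(1)$ during dormancy. So dormancy ends before $\tau_{ij}$, and (I3) is strict until it ends.

Drop the index $i$, and write $Y=|z_j|$ and $u=|u_j|$. Suppose $Y\ge\Lambda$. By (6), every entry of $z_j$ has size at least $Y/(2\sqrt L)$. Thus $P(z_j)$ keeps its sign, and $|P(z_j)|\asymp Y^L$. Since $\bar\rho^{\,2}=P(z_j)^2/d+O(1)$, we have

$$u\gtrsim\min(1,Y^L/\sqrt d).$$

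Equations (5) and (8), together with the parity of $K$, give

$$\dot Y=L\Gamma\bar c\,\frac{|P(z_j)|}{Y}\Big[a_j\Phi(u)-\mu u+O(\mathcal I)\Big]+O(1/d), \tag{11}$$

where $\Phi(u)=(1-u^2)K'(u)+uK(u)$. This function is continuous, with $\Phi(1)=1$ and $\Phi(u)\ge\sigma_k^2u^{k-1}$. Also

$$\mathcal I/u^{k-1}\lesssim\Lambda^{-L(k-1)}+o(1).$$

There are two cases.

- If $\bar\rho\le d$, then $\mu=O(\varepsilon^2d^2)=o(u^{k-2})$. The bracket in (11) is at least $\frac12a_j\sigma_k^2u^{k-1}$.
- If $\bar\rho>d$, then $u=1-o(1)$. The bracket equals $a_j-\mu+o(1)$.

The first case applies at $Y=\Lambda$. So $Y$ never returns below $\Lambda$, and claim 1 follows.

For claim 2, put $v=\delta Y/\sqrt L$. By (6) and (I1), $c=v+o(1)$. Hence $v$ is bounded, $\rho=v^L+o(1)$, and

$$\mu=v^{L+1}+o(1).$$

Fix a small $\beta>0$. If $v^{L+1}\ge a_j+\beta$, the second case applies and $\dot Y<0$. This proves the upper bound on $\mu$.

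If $v^{L+1}\le a_j-\beta$, use $\bar c\gtrsim\max(1,Y/\sqrt d)$ in (11). This gives

$$\dot Y\gtrsim Y^{kL-1}\quad\text{if }Y^L\le\sqrt d,\qquad\quad \dot Y\gtrsim\beta\,d^{(k-2)/2}\,Y\quad\text{otherwise}.$$

The first range is crossed in time $O(\Lambda^{2-kL})$. The second takes time $O(\log d/(\beta\sqrt d))$, because $Y=O(1/\delta)$. Once $v^{L+1}$ reaches $a_j-\beta$, it cannot fall below that value. As $\beta$ is arbitrary, claim 2 follows. It also bounds $c$ and $\mu$ by $C_*$.

For claim 3, Proposition 3 covers dormancy. Afterwards, consider

$$B_1=\frac1d\sum_{m>r}P(z_m)^2,\qquad B_2=\frac1{Ld}\sum_{m>r}|z_m|^2 .$$

Both are $1+o(1)$ when dormancy ends. Both are always at most $C_*$, by (I1).

While $\Lambda\le Y\le\sqrt d$, we have $\mu=O(\varepsilon^2)=o(u^k)$. So $\kappa\le C_*u^k$, and (11) gives

$$\dot Y\ge C_*^{-1}\,\Gamma\bar c\,u^k\sqrt d\,\bar\rho/Y>0 .$$

If also $B_1\ge\frac12$, then $\bar\rho^{\,2}\ge\frac12$. Comparing the last display with (5) gives, for $m>r$,

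$$|\dot z_m|\le C_*|P(z_m)|\,|\nabla P(z_m)|\,\frac{Y\dot Y}{d}+d^{-1/3}.$$

By (I1) and the initial moment bound, $|\dot B_1|+|\dot B_2|\le C_*Y\dot Y/d+o(1)$. So there is $\theta_0\in(0,1)$, depending only on $C_*$, such that $B_1,B_2\ge\frac12$ until $Y=\theta_0\sqrt d$. After that, $Y$ stays above $\theta_0\sqrt d$.

In both periods, (6) and the bound $\bar\rho\ge|P(z_j)|/\sqrt d$ give

$$C_*^{-1}\le\bar c\le C_*\max(1,Y/\sqrt d),\qquad \bar\rho\ge C_*^{-1}\max(1,Y/\sqrt d).$$

This proves claim 3. ∎

Fix $A>2$ larger than the constant in Proposition 4(3). That constant does not depend on $A$, $M$ or $\Lambda$.

**Proposition 5 (The Invariants Persist).** *For large $\Lambda$, and then large $d$, the invariants hold on $[0,\tau]$.*

*Proof.* They hold strictly at time $0$. By continuity, it suffices to show that they hold strictly on any initial interval where they hold. Propositions 3 and 4 do this for (I2) and (I3). Inequality (9) does it for the coordinates $m>r$.

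Let $(i,j)$ be outside the matching, with $j\le r$. Take $\Lambda$ so large that the delay in Proposition 4(2) is less than $h/2$. Since $0\le\mu^{(j)}\le a_j+o(1)$, we may replace $a_j-\mu^{(j)}$ in (10) by its positive part. Put

$$\theta(t)=\int_0^t(a_j-\mu^{(j)})_+ .$$

We claim that $\theta(t)\le a_j(\tau^*_{ij}+h)$ while $i$ is dormant.

- If $\tau^*_{ij}=\tau$, this is immediate.
- If $\tau^*_{ij}$ is the acceptance time of $i$, dormancy ends before that time.
- If $\tau^*_{ij}$ is the acceptance time of $j$, the integrand is $o(1)$ after $\tau^*_{ij}+h/2$.

Grönwall's inequality gives $z_{ij}(t)=\zeta(\theta(t);g_{ij})+o(1)$. By (7), $|z_{ij}|\le M-2+o(1)$ during dormancy.

After dormancy, (9) allows growth at rate $O(1)$ for a time $O(\Lambda^{2-kL})$. From then on $\bar\rho_i>d$, and the rate is $o(1)$. The total increase is less than $1$ for large $\Lambda$. ∎

### A.3 Completing the Proofs

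*Proof of Theorem 1.* At the last iterate, every unmatched neuron has $\mu_i=o(1)$. Every matched neuron has $\mu_i=a_{j(i)}+o(1)$ and $u_i=\pm e_{j(i)}+o(1)$. The sign is positive when $\tilde\sigma$ is odd, and irrelevant when it is even. So $\tilde f_\omega-\sum_{j\in S}a_j\tilde\sigma(x_j)\to0$ in $L^2$. Proposition 1 turns this into the first claim for the unprojected network.

The functions $\tilde\sigma(x_j)$ are orthonormal, and they are orthogonal to $f_0-\tilde f_0$. Hence the limiting function has norm at most $\|f_0\|_{L^2}$, and the projection is inactive with probability tending to one. The projected predictor is bounded, so the convergence also holds in mean square. Taking the mean and variance of each indicator $\mathbf 1\{j\in S\}$ gives (3). ∎

*Proof of Corollaries 1 and 2.* Monotonicity in $\tau$ is clear. Monotonicity in $p$ is a case of the comparison principle for stable matchings (Gale & Sotomayor, 1985). We give the short argument.

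Run the matching with and without an extra neuron, using common clocks. We claim two things at every stage. Each feature matched in the smaller system is matched in the larger one. Each original neuron matched in the larger system is matched in the smaller one.

If the smaller system accepts $(i,j)$, then $i$ was free in both systems. So $j$ is matched in the larger system after this step. If the larger system accepts $(i,j)$ with $i$ original, then $j$ was free in both systems. So $i$ is matched in the smaller system after this step. The claim follows by induction.

If at least $r$ neurons have $\tau_{ij}<\tau$, then $j\in S$, since at most $r-1$ of them can be matched elsewhere. Hence $\psi_j\to1$ as $p\to\infty$. The function $\psi(1-\psi)$ is unimodal, so Corollary 1 follows from (3).

With equal strengths, all $\psi_j$ coincide by symmetry. If $\tilde\sigma$ is even, all clocks are finite. Then $|S|=\min(p,r)$ at $\tau=\infty$, and $\psi_j=\gamma$. ∎

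## Appendix B. Proof of the Theorem in §4

Let $Q(t)=\mathbb P(T(g)\le t)$ for $g\sim\mathcal N(0,I_L)$. We need no explicit formula for $T$.

**Proposition 6 (Early Clocks).** *The function $Q$ is $C^1$ and strictly increasing on $(0,\infty)$. As $t\downarrow0$,*

$$\frac{tQ'(t)}{Q(t)}=\Big(\frac2{kL-2}+o(1)\Big)\log\frac1{Q(t)} .$$

*Proof.* Put $Z=T(g/|g|)^{1/(kL-2)}$. It is independent of $|g|$, and finite with positive probability. It is bounded away from zero, because the field in (1) is locally bounded. Let $Z_*\in(0,\infty)$ be its essential infimum.

Let $\bar\chi(x)=\mathbb P(|g|\ge x)$ and $u=t^{-1/(kL-2)}$. By (2), $Q=\mathbb E\,\bar\chi(uZ)$, where $Z=\infty$ contributes zero. The function $x\bar\chi'(x)$ is bounded, so we may differentiate under the expectation. As $x\to\infty$,

$$\log\bar\chi(x)\sim-x^2/2,\qquad -x\bar\chi'(x)\sim x^2\bar\chi(x).$$

The first relation gives $\log(1/Q)\sim u^2Z_*^2/2$. The second gives

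$$-u\frac{dQ}{du}\sim u^2\,\mathbb E\big[Z^2\bar\chi(uZ)\big]\sim u^2Z_*^2\,Q .$$

In the last step, for any fixed $\beta>0$, the contribution of $Z>Z_*+\beta$ is exponentially smaller than $Q$. Changing variables from $u$ to $t$ finishes the proof. ∎

Put $\ell=\log p$ and

$$N=\Theta\,r\,\frac{\alpha(\gamma)}{|\alpha'(\gamma)|}\asymp\frac p\ell,\qquad x_j=\frac{j-p}N,\qquad W=\{j:|x_j|\le\sqrt\ell\}.$$

Since $N\sqrt\ell=o(p)$, we have uniformly on $W$

$$\log(a_j/a_p)=-(1+o(1))\,\Theta x_j . \tag{12}$$

Let $\gamma_{\rm E}$ be Euler's constant, and let $\Psi(x)=1-\exp(-e^{-x-\gamma_{\rm E}})$. This is the tail function of a centered Gumbel variable.

**Proposition 7 (Inclusion Probabilities).** *Under Assumption 3, for large $r$:*

1. *$p-\sum_j\psi_j\le e^{-\ell^2}$.*
2. *To the right of $W$, $\psi_j\le e^{-\sqrt\ell/3}$. To the left of $W$, $1-\psi_j\le2e^{-\ell^2}$.*
3. *On $W$, $|\psi_j-\mathbf 1\{j\le p\}|\le Ce^{-|x_j|/2}+\ell^{-2}$. Also $\psi_j=\Psi(x_j)+o(1)$, uniformly for bounded $x_j$.*

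*Proof.* A clock of feature $j$ rings by time $t$ with probability $Q_j(t)=Q(a_jt)$. This is nonincreasing in $j$. Its hazard rate is $\lambda_j=Q_j'/(1-Q_j)$. Define $t_0<t_1<t_2$ by

$$pQ_p(t_0)=e^{-2\sqrt\ell},\qquad pQ_p(t_1)=e^{-\sqrt\ell/2},\qquad pQ_p(t_2)=\ell^4 .$$

By Proposition 6, $\log\log(1/Q)$ is Lipschitz in $\log t$ for small $t$. So $\log(1/Q_j(t))\sim\ell$, uniformly for $j\in W$ and $t\in[t_0,t_2]$. In this range the logarithmic derivative in Proposition 6 is $(1+o(1))/\Theta$. With (12), this gives

$$Q_j(t)=Q_p(t)\,e^{-(1+o(1))x_j},\qquad \lambda_j(t)=\lambda_p(t)\,e^{-(1+o(1))x_j+o(1)} . \tag{13}$$

The error terms are deterministic and uniform.

*All neurons are matched by $t_2$.* Run the matching without neuron $i$. At least $N$ of the features $j\le p+N$ are never matched. If $i$ is unmatched at $t_2$ in the full system, the two systems agree until $t_2$. Then none of the clocks joining $i$ to these features has rung.

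Those clocks are independent of the reduced system. By (13), each rings by $t_2$ with probability at least $\ell^4/(3p)$. So the expected number of unmatched neurons at $t_2$ is at most $p\exp(-N\ell^4/(3p))\le e^{-\ell^2}$. This proves claim 1.

To the right of $W$, it follows from (13) and monotonicity in $j$ that

$$\psi_j\le pQ_j(t_2)+e^{-\ell^2}\le e^{-\sqrt\ell/3}.$$

*An exponential representation.* Let $U(t)$ be the number of unmatched neurons at time $t$. Given the past, the clocks between unmatched neurons and unmatched features are independent, and conditioned only to exceed $t$. So each unmatched feature $j$ is matched at rate $U(t)\lambda_j(t)$.

We may therefore realize the process with independent standard exponentials $E_j$, so that

$$j\text{ is matched by time }t\iff E_j\le\int_0^tU\lambda_j .$$

This is the usual representation for sampling without replacement. For fixed weights, inclusion probabilities of the resulting exponential form go back to Rosén (1972).

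*Features to the left of $W$.* If $x_j\ge-\sqrt\ell/4$, then $pQ_j(t_1)\le e^{-\sqrt\ell/5}$. The number of such features with some clock rung by $t_1$ is a sum of independent indicators, with mean $o(N)$. By the Chernoff bound, it exceeds $N$ with probability at most $e^{-N}$.

Outside this event, $U(t_1)\ge N\sqrt\ell/4-N\ge N$. For $j$ to the left of $W$, this implies

$$\int_0^{t_1}U\lambda_j\ge NQ_j(t_1)\ge\frac Np\,e^{\sqrt\ell/3}\ge\ell^2 .$$

Hence $1-\psi_j\le e^{-N}+e^{-\ell^2}$, which completes claim 2.

*Features in $W$.* Put $H=\int_{t_0}^{t_2}U\lambda_p$. For $j\in W$, the integral of $U\lambda_j$ over $[0,t_0]$ is at most $2pQ_j(t_0)\le e^{-\sqrt\ell/2}$. By (13), there is a deterministic $\beta_r\to0$ such that

$$H_j^-(H)\le\int_0^{t_2}U\lambda_j\le H_j^+(H), \tag{14}$$

where

$$H_j^-(v)=v\,e^{-x_j-\beta_r(1+|x_j|)},\qquad H_j^+(v)=v\,e^{-x_j+\beta_r(1+|x_j|)}+e^{-\sqrt\ell/2}.$$

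We identify the random number $H$ by counting. For fixed $v>0$, consider

$$\#\{j\in W:E_j\le H_j^\pm(v)\}-\#\{j\in W:j\le p\}.$$

Its variance is $O(N)$. By dominated convergence, its mean divided by $N$ tends to

$$\int_{\mathbb R}\big(1-e^{-ve^{-x}}-\mathbf 1\{x\le0\}\big)\,dx=\log v+\gamma_{\rm E}.$$

On the other hand, suppose all neurons are matched by $t_2$. Then $|S|=p$. So the difference $|S\cap W|-\#\{j\in W:j\le p\}$ equals the number of unmatched features left of $W$, minus the number of matched features right of $W$. By claim 2 and Markov's inequality, its absolute value is at most $N/\ell$, except with probability $o(\ell^{-2})$.

Fix $\beta>0$ and apply Chebyshev's inequality to the counts at $v=e^{-\gamma_{\rm E}\pm\beta}$. The counts are monotone in $v$, so (14) gives

$$\mathbb P\big(|\log H+\gamma_{\rm E}|>\beta\big)=o(\ell^{-2}).$$

Using (14) once more, uniformly on $W$,

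$$1-e^{-H_j^-(e^{-\gamma_{\rm E}-\beta})}-o(\ell^{-2})\ \le\ \psi_j\ \le\ 1-e^{-H_j^+(e^{-\gamma_{\rm E}+\beta})}+o(\ell^{-2}).$$

Taking $\beta=1$ gives the bound in claim 3. Letting $\beta\downarrow0$ gives the limit. ∎

*Proof of Theorem 2.* Note that $a_p^2N\sim\Theta\,r\mathcal E(\gamma)$. By Proposition 7(2) and the polynomial bound on $a_1$, the features outside $W$ contribute $o(r/\ell^2)$ to each sum below. Inside $W$ we have $a_j\sim a_p$, and Proposition 7(3) justifies passing from sums to integrals.

For the variance,

$$\frac1{a_p^2N}\sum_ja_j^2\psi_j(1-\psi_j)\to\int_{\mathbb R}\Psi(1-\Psi)\,dx=\int_0^\infty\frac{e^{-u}-e^{-2u}}u\,du=\log2 .$$

By (3), $\textbf{Risk}=\sum_ja_j^2(1-\psi_j)$. Proposition 7(1) therefore gives

$$\textbf{Risk}-\sum_{j>p}a_j^2=\sum_j(a_j^2-a_p^2)\big(\mathbf 1\{j\le p\}-\psi_j\big)+o(1).$$

By (12), $a_j^2-a_p^2=-(2+o(1))a_p^2\Theta x_j$ on $W$. After division by $a_p^2N\Theta$, the right side tends to

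$$\int_{\mathbb R}2|x|\,\big|\mathbf 1\{x\le0\}-\Psi(x)\big|\,dx=\frac{\pi^2}6 ,$$

the second moment of a centered Gumbel variable. Subtracting the variance from the risk gives the formula for the bias. ∎
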